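# A Short Proof of the Optimal Regret Bound for Max-Min Fair Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the max-min fair bandit problem, $N$ players share $K$ arms for $T$ rounds and try to maximize the mean reward of the worst-off player. Wang, Zhang and Li (2025) proposed the Decentralized Fair Elimination (DFE) algorithm and stated the regret bound $164(N^2+K)\log T/\Delta+\gamma^*N\log T+2NK$. This paper gives a short, self-contained proof of that bound, constants included. We charge regret to positions in the exploration schedule instead of to player-arm pairs, which reduces the analysis to one inequality and one geometric series. The confidence intervals and the doubling of the epochs are unchanged. The published schedule can cause collisions, so we use a repaired and shorter one. We also give a simpler instance for the lower bound of matching order.

## 1. Introduction

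Multi-player multi-armed bandits model users who must learn to share resources such as wireless channels. Users may value the same arm differently, and users who choose the same arm receive nothing. An assignment with a large total reward can serve one user badly. The max-min objective therefore judges an assignment by its smallest mean reward.

The main result of Wang, Zhang and Li (2025, Theorem 3.1) is that DFE has regret $O((N^2+K)\log T/\Delta)$ for this objective, with leading constant 164. There are three reasons to revisit their argument. 1) It blames each round on one pair, counts the rounds blamed on each pair, and groups the pairs by elimination time. None of this bookkeeping is needed. 2) It bounds the gap of a surviving pair by two confidence radii, although its good event gives only four. Carrying this correction through multiplies the constant by four. 3) Its round robin works modulo $K-N$, and so sends two players to the same arm when $N<K<2N$.

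Our proof never asks when a pair is eliminated. Fix a position in the schedule, and let $\ell_s$ be the loss per round of the matching in that position during epoch $s$. The elimination test gives
$$2^s\ell_s^2\le Z\quad\text{with } Z=O(\log T).$$
A nonzero loss is at least $\Delta$, so the total cost $\sum_s2^s\ell_s$ of the position is bounded by a geometric series of size $O(Z/\Delta)$. There are fewer than $N^2+K$ positions.

**Our Contribution.**

1. In Section 3, we prove the bound of Wang, Zhang and Li for all $N\le K$ and all $T$. The argument above already gives the optimal order. A short averaging step then gives the constant 164, which the original argument does not reach. The schedule uses $K+\binom N2$ matchings and has no collisions.
2. In Section 4, as a complement, we recover the order of their lower bound from a block instance and an inequality about a single round.

**Related Work.** Bistritz et al. (2020) introduced the problem and came within a factor $\log\log T$ of the optimal dependence on $T$. Leshem (2023) obtained near-logarithmic regret with polynomial dependence on $N$, without sharing reward estimates. The closest work is Wang, Zhang and Li (2025), and we know of no other proof of their theorem. The algorithm is theirs, as are the use of a base matching as a fallback and the bottleneck idea in the lower bound.

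Successive elimination is due to Even-Dar et al. (2006). Boursier et al. (2020) applied elimination to matchings for the sum of rewards. Summing a bound on the largest surviving gap over time is also a known device; see Barnea et al. (2026, Theorem C.1). Our only concentration tool is a standard consequence of Ville's inequality (Ville, 1939; Howard et al., 2020).

## 2. Preliminaries

There are $N$ players and $K\ge N$ arms. Each pair $p=(i,k)$ has independent, identically distributed, 1-sub-Gaussian rewards with mean $\mu_p\ge0$. In round $t$, player $i$ chooses an arm $k_i(t)$. If another player chooses the same arm, then $C_i(t)=1$ and the reward is zero. Otherwise $C_i(t)=0$.

A *matching* is a set of $N$ pairs that gives each player a different arm. Let
$$\gamma^*=\max_m\min_{p\in m}\mu_p,\qquad \Delta=\min_{p:\,\mu_p<\gamma^*}(\gamma^*-\mu_p),$$
and fix a matching $m^*$ attaining $\gamma^*$. The expected regret is
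$$R(T)=\mathbb E\sum_{t=1}^T\Big(\gamma^*-\min_i\,(1-C_i(t))\,\mu_{i,k_i(t)}\Big).$$
Logarithms are natural unless a base is shown.

We use the normalization $\gamma^*\le1$. The original proof uses it implicitly when it charges regret $T$ to the failure event. Some such bound is necessary. With $N=1$, means $(\gamma^*,0,0)$ and $T=6$, DFE has regret $4\gamma^*$, which exceeds the claimed bound for large $\gamma^*$.

## 3. Decentralized Fair Elimination Algorithm

We recall DFE and specify the repaired schedule. Each epoch $s=1,2,\dots$ consists of elimination, exploration and communication. All players break ties by the same fixed rule.

### 3.1. Elimination Phase

Let $N_p$ be the number of exploration samples of $p$ at the start of the epoch, and let $\hat\mu_p$ be their mean. Put
$$\mathrm{UCB}_p=\hat\mu_p+\sqrt{6\log T/N_p},\qquad \mathrm{LCB}_p=\hat\mu_p-\sqrt{6\log T/N_p},$$
with values $\pm\infty$ when $N_p=0$. Starting from the set $\mathcal P_0$ of all pairs, the players compute
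$$\underline\gamma_s=\max_m\min_{p\in m}\mathrm{LCB}_p,\qquad \mathcal P_s=\bigcup\Big\{\text{matchings } m\subseteq\mathcal P_{s-1}:\ \min_{p\in m}\mathrm{UCB}_p>\underline\gamma_s\Big\}.\tag{1}$$

This combines the two deletion tests of the original algorithm. The witnessing matchings are taken among surviving pairs, as the original exploration phase requires. Thus every pair of $\mathcal P_s$ lies in a matching inside $\mathcal P_s$. If $\mathcal P_s$ is empty, the players use a fixed matching for the remaining rounds.

### 3.2. Exploration Phase

Let the *base matching* $b_s$ maximize $\min_{p\in m}\mathrm{LCB}_p$ over matchings $m\subseteq\mathcal P_s$. Write $b_s(i)$ for the arm it gives to player $i$. The schedule has $K+\binom N2$ positions, of two kinds.

- **Shifts.** For each $j\in[K]$, let $D_j=\{(i,k):k\equiv i+j \pmod K\}$. Player $i$ plays her pair $(i,k)\in D_j$ if it belongs to $\mathcal P_s$ and $b_s$ does not use arm $k$. Otherwise she plays $b_s(i)$.
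- **Swaps.** For each two players $i<i'$, consider the pairs $(i,b_s(i'))$ and $(i',b_s(i))$. If both belong to $\mathcal P_s$, use $b_s$ with the two arms exchanged. If exactly one does, use any matching inside $\mathcal P_s$ that contains it. If neither does, use $b_s$.

The assignment $m_{s,j}$ in position $j$ is played $2^s$ times.

Every swap is a matching inside $\mathcal P_s$. So is every shift, because the players who leave $b_s$ move to distinct arms that $b_s$ does not use.

Every $(i,k)\in\mathcal P_s$ appears in the schedule. It appears in a swap if $b_s$ gives $k$ to another player, and in the shift $j\equiv k-i$ otherwise.

### 3.3. Communication Phase

The players exchange their empirical means. The sample counts are known from the common schedule. We keep the communication model of the original theorem, in which this phase takes $N$ rounds and each costs at most $\gamma^*$.

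### 3.4. Analysis and Discussion

The main result is the following, proved in Appendix B.

**Theorem 3.1.** *For all $N\le K$ and $T\ge1$, DFE with the schedule of Section 3.2 satisfies*
$$R(T)\le 164(N^2+K)\frac{\log T}{\Delta}+\gamma^*N\log T+2NK.$$

*Remark 1.* The schedule follows the original plan: a round robin for the arms outside the base matching, and individual matchings for the rest. Working modulo $K$ removes the collisions. The original leaves the base matching and the individual matchings unspecified, and we have fixed these choices.

*Remark 2.* The choices affect only the constant. Consider any schedule that covers $\mathcal P_s$ by at most $N^2+K$ matchings inside $\mathcal P_s$. This includes the published schedule when it has no collisions. The same proof gives the bound with 308 in place of 164 for every $T$, without the averaging step. It gives 164 itself once $T\ge(9NK\log T)^3$. See Appendix B.2.

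## 4. Regret Lower Bound

This section is independent of Theorem 3.1. Call a policy *uniformly consistent* if its regret is $o(T^\alpha)$ for every $\alpha>0$ on every Bernoulli instance. Write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Theorem 4.1.** *Let $2\le N\le K$ and $0<\Delta<1/N$. There is a Bernoulli instance with gap $\Delta$ on which every uniformly consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\Big\lfloor\frac N2\Big\rfloor^2\frac{\Delta}{\mathrm{kl}(\frac12,\frac12+\Delta)}.$$

Since $\mathrm{kl}(\frac12,\frac12+\Delta)=-\frac12\log(1-4\Delta^2)$, the last factor is at least $3/(8\Delta)$ for $\Delta\le1/4$. The term $\Omega(K\log T/\Delta)$ already arises for one player (Lai and Robbins, 1985).

Put $h=\lfloor N/2\rfloor$ and choose the means as follows.

| | arms $1,\dots,h+1$ | arms $h+2,\dots,N$ | other arms |
|---|---|---|---|
| players $1,\dots,h$ | $1$ | $0$ | $0$ |
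| players $h+1,\dots,N$ | block $B$ | $1$ | $0$ |

One pair $p^*\in B$ has mean $\frac12+\Delta$. The other pairs of $B$ have mean $\frac12$.

A matching that avoids the zeros uses all of the first $N$ arms. The first $h$ players take $h$ of the first $h+1$ arms, so the matching contains exactly one pair of $B$. Its value is the mean of that pair, and every pair of $B$ extends to such a matching. In particular, $\gamma^*=\frac12+\Delta$.

*Claim 1.* Each round costs at least $\Delta$ times the number of pairs of $B\setminus\{p^*\}$ that it samples.

*Proof.* Equality holds for a matching that avoids the zeros. Any other round costs $\frac12+\Delta\ge(N-h)\Delta$ and samples at most $N-h$ pairs of $B$. ∎

A standard change of measure completes the proof in Appendix C.

*Remark.* Wang, Zhang and Li state the larger coefficient $\lfloor N/2\rfloor^2/\Delta$. Their derivation bounds the divergence by $\Delta^2/2$, whereas Pinsker's inequality makes it at least $2\Delta^2$. We recover the order of their lower bound but not that coefficient.

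## 5. Conclusion

The regret bound for DFE follows from the size of its schedule and the inequality $2^s\ell_s^2=O(\log T)$. Elimination times and counts of blamed rounds play no role. With a collision-free schedule, this argument also establishes the originally stated constant.

# Appendix

## A. Notation

We regard the rewards of each pair as drawn in advance and revealed one at a time.

| Symbol | Meaning |
|---|---|
| $L$ | $\log T$ |
| $\hat\mu_{p,n}$ | mean of the first $n$ rewards of pair $p$ |
| $n_s=2^s-2$ | samples guaranteed to each pair of $\mathcal P_s$ by epochs $1,\dots,s-1$ |
| $\ell_{s,j}=\gamma^*-\min_{p\in m_{s,j}}\mu_p$ | loss per round of position $j$ in epoch $s$; it lies in $\{0\}\cup[\Delta,1]$ |

## B. Proof for Section 3

We need one standard inequality, proved in Appendix D.

**Lemma B.1.** *For every pair $p$, integer $n_0\ge1$ and $u>0$,*
$$\mathbb P\big(\exists n\ge n_0:\ \hat\mu_{p,n}-\mu_p\ge\sqrt{u/n_0}\big)\le e^{-u/2}.$$
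*The same bound holds for $\mu_p-\hat\mu_{p,n}$.*

### B.1. Proof for Theorem 3.1

Since $R(T)\le T$ and $\Delta\le1$, we may assume $T>164(N^2+K)L+2NK$. In particular, $L>5$. At most $\log_2T\le1.5L$ exploration phases are completed, so communication costs at most $1.5\gamma^*NL$.

Let $\mathcal G$ be the event that $|\hat\mu_{p,n}-\mu_p|\le2\sqrt{L/n}$ for all $p$ and all $n\le T$. Lemma B.1 with $u=4L$ and a union bound give $\mathbb P(\mathcal G^c)\le2NK/T$. Hence $\mathcal G^c$ contributes at most $2NK$ to the regret.

On $\mathcal G$ we always have $\mathrm{LCB}_p<\mu_p<\mathrm{UCB}_p$. Thus $\underline\gamma_s\le\gamma^*<\min_{p\in m^*}\mathrm{UCB}_p$, and $m^*\subseteq\mathcal P_s$ in every epoch.

**Step 1: one inequality.** Work on $\mathcal G$ and fix a position $j$. Let $W_j\ge0$ be the least number such that, at the start of every epoch $s\ge2$,
$$\hat\mu_p\ge\mu_p-\frac{W_j}{\sqrt{n_s}}\quad(p\in m^*),\qquad \hat\mu_p\le\mu_p+\frac{W_j}{\sqrt{n_s}}\quad(p\in m_{s,j}\setminus b_s).\tag{2}$$
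All these pairs have at least $n_s$ samples, so $W_j^2\le4L$. Off $\mathcal G$, set $W_j=0$.

For $s\ge2$, put $w=(\sqrt{6L}+W_j)/\sqrt{n_s}$. Every LCB on $m^*$ is at least $\gamma^*-w$. By maximality, the same is true of $\underline\gamma_s$ and of every LCB on $b_s$. So each pair of $b_s$ has mean at least $\gamma^*-w$. By (1) and (2), each other pair $p$ of $m_{s,j}$ satisfies
$$\mu_p+w\ge\mathrm{UCB}_p>\underline\gamma_s\ge\gamma^*-w.$$
Therefore $\ell_{s,j}\le2w$. Since $2^s=n_s+2$ and $\ell_{s,j}\le1$,
$$2^s\ell_{s,j}^2\le4\big(\sqrt{6L}+W_j\big)^2+2\le34L+14W_j^2=:Z_j.\tag{3}$$
The second inequality uses $8\sqrt{6L}\,W_j\le9.6L+10W_j^2$ and $2\le0.4L$. The bound (3) is trivial for $s=1$.

**Step 2: one geometric series.** A nonzero loss is at least $\Delta$, so by (3) it occurs only when $2^s\le Z_j/\Delta^2$. On $\mathcal G$, position $j$ therefore costs at most
$$\sum_s2^s\ell_{s,j}\le\sum_{s:\,2^s\le Z_j/\Delta^2}\sqrt{2^sZ_j}\le(2+\sqrt2)\frac{Z_j}{\Delta}.$$
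Summing over positions gives
$$R(T)\le\frac{2+\sqrt2}{\Delta}\sum_j\mathbb EZ_j+1.5\gamma^*NL+2NK.\tag{4}$$
Since $Z_j\le90L$, this already proves the theorem up to its numerical constant.

**Step 3: the constant.** For a shift, $m_{s,j}\setminus b_s$ lies in the fixed set $D_j$. So (2) involves at most $2N$ fixed one-sided conditions in each of at most $1.5L$ epochs. Lemma B.1 gives $\mathbb P(W_j^2>u)\le\min\{1,3NLe^{-u/2}\}$. Integrating over $u$, and then using $\log(ex)\le x$ and $T>164KL$, we get
$$\mathbb EW_j^2\le2\log(3eNL)\le L+\frac{9eN^2L^2}{T}\le L+0.15\,\frac{N^2L}{K}.$$
Use this for the $K$ shifts, and $Z_j\le90L$ for the $\binom N2$ swaps:
$$\sum_j\mathbb EZ_j\le(48K+2.1N^2)L+45N^2L.$$
The first term of (4) is thus at most $(161N^2+164K)L/\Delta$. Finally, $1.5\gamma^*NL\le\gamma^*NL+N^2L/(2\Delta)$, which proves the theorem. ∎

### B.2. Proof for Remark 2

For a general schedule, replace $b_s$ by $\emptyset$ in Step 1 and give unused positions loss zero. Inequality (4) is unchanged. The bound $Z_j\le90L$ gives the constant $90(2+\sqrt2)+\frac12<308$.

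Taking the union bound of Step 3 over all pairs gives $\mathbb EW_j^2\le2\log(3eNKL)$. If $T\ge(9NKL)^3$, this is at most $2L/3$. Then $\mathbb EZ_j\le44L$, and $44(2+\sqrt2)+\frac12<164$. ∎

## C. Proof for Section 4

### C.1. Proof for Theorem 4.1

Fix $p\in B\setminus\{p^*\}$, and let $N_p(T)$ count its collision-free plays. Form a second instance by raising $\mu_p$ to some $x\in(\frac12+\Delta,1)$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the players' joint history in the two instances. By the chain rule, $\mathrm{KL}(\mathbb P,\mathbb P')=\mathbb E[N_p(T)]\,\mathrm{kl}(\frac12,x)$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that every event $A$ satisfies
$$\mathbb P(A)+\mathbb P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.$$
Take $A=\{N_p(T)\ge T/2\}$. In the first instance, a round that samples $p$ costs at least $\Delta$. In the second, a round that does not sample $p$ costs at least $x-\frac12-\Delta$. Uniform consistency therefore makes the left side $o(T^{\alpha-1})$ for every $\alpha>0$.

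Taking logarithms and letting $\alpha\downarrow0$ and $x\downarrow\frac12+\Delta$ gives
$$\liminf_{T\to\infty}\frac{\mathbb E N_p(T)}{\log T}\ge\frac1{\mathrm{kl}(\frac12,\frac12+\Delta)}.$$
By Claim 1, $R(T)\ge\Delta\sum_{p\in B\setminus\{p^*\}}\mathbb EN_p(T)$. The sum has $(N-h)(h+1)-1\ge h^2$ terms. ∎

## D. Proof for Technical Lemmas

### D.1. Proof for Lemma B.1

Ville's inequality states that a nonnegative supermartingale starting at 1 ever reaches a level $a>0$ with probability at most $1/a$. Put $\varepsilon=\sqrt{u/n_0}$. By the sub-Gaussian assumption,
$$\exp\big(\varepsilon n(\hat\mu_{p,n}-\mu_p)-n\varepsilon^2/2\big),\qquad n\ge0,$$
is such a supermartingale. On the event in the lemma it reaches $e^{n_0\varepsilon^2/2}=e^{u/2}$, which gives the bound. Negating the rewards gives the other direction. ∎
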